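# Testing for diurnal variation in spot correlation without a mixing condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing tests for a time-of-day pattern in correlation require the process to forget its past. We show that it only has to forget the time of day. Under our null hypothesis, the correlation is a function of a stationary Markov state whose *coherence time*, a resolvent bound at the daily frequency and its harmonics, is at most $\kappa$. Every reversible state has coherence time $1/(2\pi)$ days, however persistent it is. Given $T$ days of the correlation path, we construct a randomization test that has level $\alpha$ for every $T$, with no mixing or ergodicity condition. If $\kappa/T\to0$, it asymptotically takes the same decisions, in mixing models and their local alternatives, as an oracle that knows the long-run covariance. This threshold is sharp: otherwise, every test that matches the oracle has size tending to one along a subsequence. We also show that the minimax detection rate is $\sqrt{\kappa\log(1/\alpha)/T}$ when the stochastic correlation is bounded away from zero. The level guarantee passes to noise-free returns in the infill limit under general càdlàg volatility. It holds at a finite sampling frequency in Markov price models with a stepwise diurnal scale.

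## 1 Introduction

Stocks are less correlated in the morning than in the afternoon (Allez and Bouchaud, 2011; Hansen and Luo, 2023). Christensen, Hounyo, and Liu (2026), henceforth CHL, turn this observation into a testing problem. They write the spot correlation as

$$\rho_t=k_{u,t}\,\rho_{sc,t},\tag{1}$$

where $k_u$ is deterministic with a period of one day and $\rho_{sc}$ is driven by a stationary Markov state, and they test whether $k_u\equiv1$. Their theory builds on Andersen, Su, Todorov, and Zhang (2024). Guo, Jiang, and Liu (2026) have since developed inference for the mean correlation curve without the product form. Hörmann, Kokoszka, and Nisol (2018) treat periodicity in general functional time series.

With dependent data, all these tests take their critical values from a central limit theorem. The two correlation papers need mixing coefficients that decay faster than the inverse cube of the lag, and their guarantees hold for one model at a time as the number of days $T$ diverges. Yet persistence is among the most prominent features of volatility and correlation. Tests based on long-run variance estimation can also have size one (Preinerstorfer and Pötscher, 2016). We therefore ask what must be assumed before a diurnal pattern can be certified at a stated level, and how much power the guarantee costs.

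The answer does not depend on persistence. A stationary process can imitate a diurnal pattern only by carrying a clock. We measure how long such a clock can stay on time by a number $\kappa$, the coherence time, and establish three results.

First, we cut the sample into blocks separated by gaps of random length and reduce each block to finitely many bits. Under the null, the times of day at which the blocks begin are independent of all the summaries, up to an explicit error that is exponentially small in the mean gap divided by $\kappa$ (Theorem 4.1). The blocks themselves may remain strongly dependent. This yields a test with level $\alpha$ for every $T$ (Theorem 4.2).

Second, a test can have this guarantee and also agree asymptotically with the oracle $L^2$ test if and only if $\kappa=o(T)$ (Theorem 4.3). This is the main result. The null may contain models whose sampling noise is of order $\sqrt{\kappa/T}$, far above $T^{-1/2}$, and protection against them still costs no local power in mixing models.

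Third, $T/\kappa$ is the effective number of days in the worst case. We prove a Hoeffding inequality in which $\kappa$ replaces the mixing time, and a matching lower bound (Theorems 5.1 and 5.2). A corollary tests whether the correlation curve varies from day to day, a question that CHL leave open.

Several ingredients have antecedents. Block-based inference in Ibragimov and Müller (2010) and Canay, Romano, and Shaikh (2017) relies on asymptotic independence or symmetry of the block statistics. Chikina, Frieze, and Pegden (2017) obtain an outlier test for reversible chains without mixing. Random sampling times remove aliasing in Shapiro and Silverman (1960). Katznelson and Tzafriri (1986) link the peripheral spectrum of an operator to insensitivity to elapsed time. The coherence time is a seasonal counterpart of the singular value gap of Chatterjee (2023), and we borrow a step from Huang and Li (2024). Our replacement argument resembles that of Impagliazzo, Nisan, and Wigderson (1994) for algorithms with limited communication.

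Section 2 gives the model, and Section 3 the correlation estimator. Section 4 develops the test. Section 5 contains extensions, Section 6 evaluates the finite-sample bound, and Section 7 concludes. Proofs are in the Appendix.

## 2 Theoretical setup

The log-price $Z=(X,Y)^\top$ is observed without noise at the times $l/n$ in $[0,T]$, where $T$ is an integer. As in CHL, trading sessions have unit length and are joined end to end.

**Assumption (P).** $Z_t=Z_0+A_t+\int_0^t\sigma_s\,dW_s$, where $W$ is a bivariate Brownian motion, $A$ and $\sigma$ are adapted and càdlàg, and $A$ has finite variation. The diagonal entries $c^X,c^Y$ of $c=\sigma\sigma^\top$, and their left limits, are positive.

The process $A$ collects drift and jumps. The spot correlation is $\rho_t=c_t^{XY}/\sqrt{c_t^Xc_t^Y}$. Volatility may be rough, nonstationary, and dependent on $W$.

A *state* is a stationary, time-homogeneous, measurable Markov process $(M_t)_{t\in\mathbb R}$ on a standard Borel space, with a measurable transition function. We denote its marginal law by $\mu$. Its semigroup $(P_t)$ is assumed strongly continuous on the complex space $L^2(\mu)$, with generator $L$.

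The *coherence time* $\kappa(M)$ is the smallest $\kappa\le\infty$ such that

$$\|g\|\le\kappa\,\|(2\pi\mathrm ij-L)g\|\qquad\text{for all }g\in\operatorname{Dom}L\text{ and }j\in\mathbb Z\setminus\{0\}.\tag{2}$$

Taking $g=1$ gives $\kappa(M)\ge1/(2\pi)$, so we assume $1/(2\pi)\le\kappa<\infty$ throughout. Persistence concerns the frequency $j=0$, which (2) leaves unrestricted.

**Proposition 2.1.**

*(a) If $|\operatorname{Im}\langle Lg,g\rangle|\le-K\operatorname{Re}\langle Lg,g\rangle$ on $\operatorname{Dom}L$, then $\kappa(M)\le\sqrt{1+K^2}/(2\pi)$. In particular, $\kappa(M)=1/(2\pi)$ for every reversible state.*

*(b) For every state, $\kappa(M)\le\max\{1/(2\pi),\int_0^\infty\|P_t-\mu\|\,dt\}$, where $\mu$ also denotes the expectation operator.*

Part (a) covers any vector of independent stationary scalar diffusions. The state in CHL's simulation is of this kind, although its variances have a relaxation time of twenty days.

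It also covers Gaussian processes with a completely monotone autocovariance, since these are coordinates of reversible Ornstein–Uhlenbeck processes of possibly infinite dimension. An example is $(1+|t|^{2H})^{-\beta}$ with $0<H\le1/2$ and $\beta>0$, which allows both roughness and long memory. Non-ergodic mixtures of reversible states are reversible as well.

Our null hypothesis restricts only the law of $\rho$.

**Assumption (K).** $\rho_t=f(M_t)$, where $f$ is measurable with values in $[-1,1]$ and $M$ is a state with $\kappa(M)\le\kappa$.

We write $\mathcal H_0(\kappa)$ for this set of laws. Neither $f$ nor $M$ is known. For statements at a fixed $n$, we use a version that describes the returns $\Delta_lZ=Z_{l/n}-Z_{(l-1)/n}$.

**Assumption (S).** There are a state $M$ with $\kappa(M)\le\kappa$ and a process $Z^\circ$ with the following properties. Given the history of $(M,Z^\circ)$ up to $s$, the law of $(M_{s+t},Z^\circ_{s+t}-Z^\circ_s)_{t\ge0}$ is a fixed kernel evaluated at $M_s$. Moreover, $\Delta_lZ=\operatorname{diag}(d_l^X,d_l^Y)\Delta_lZ^\circ$, where the factors are positive, satisfy $d_{2l-1}=d_{2l}$, and are otherwise arbitrary.

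Assumption (S) permits leverage, jumps, and heavy tails. Each asset has its own diurnal scale, possibly random, which multiplies the whole return and is constant over pairs of sampling intervals.

We evaluate power in the models for which conventional tests are designed.

**Assumption (R).** $\rho_{sc}$ is stationary and càdlàg with values in $[-1,1]$, and its strong mixing coefficients satisfy $\sum_{t\ge1}\mathsf a(t)<\infty$. With $\gamma$ its autocovariance function, the kernel

$$\sum_{t\in\mathbb Z}\gamma(\tau-\tau'+t)-\int_{\mathbb R}\gamma(s)\,ds\tag{3}$$

is not identically zero.

We set $\bar\rho=E\rho_{sc,0}$ and let $\mathcal G$ be a centered Gaussian element of $L^2[0,1)$ with covariance kernel (3).

## 3 Spot correlation estimator

Divide each day into $m$ bins, with $n$ a multiple of $2m$. The target in bin $i$ is $R_i=m\int_{(i-1)/m}^{i/m}\rho_s\,ds$. We estimate it by

$$\hat R_i=\frac{2m}{n}\sum_l\operatorname{sign}\big(\Delta_{2l-1}X\,\Delta_{2l-1}Y+\Delta_{2l}X\,\Delta_{2l}Y\big),\tag{4}$$

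where the sum runs over the pairs of returns in the bin. Each term is the unbiased estimator of Olkin and Pratt (1958) with two degrees of freedom. Hansen and Luo (2023) use signs of single returns for a similar purpose.

We say that a sequence $(\xi_i)_{i\ge1}$ is *driven by* $M$ if, given $M_0,\dots,M_{i/m}$ and $\xi_1,\dots,\xi_i$, the law of $(\xi_{i+1},M_{(i+1)/m})$ is a fixed kernel evaluated at $M_{i/m}$.

**Proposition 3.1.**

*(a) Under (P), $E|\hat R_i-R_i|\to0$ as $n\to\infty$, for fixed $m$ and $i$.*

*(b) Under (K), $(R_i)$ is driven by $M$. Under (S), $(\hat R_i)$ is driven by $M$.*

## 4 Testing procedure

A test is a possibly randomized decision $\phi\in\{0,1\}$ based on $(\rho_t)_{0\le t\le T}$. Our lower bounds also apply to tests based on prices. Indeed, prices with unit volatility can be generated from $\rho$ and an independent Brownian motion.

### 4.1 The oracle and the need for a restriction

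Let $\mathcal Cg=g-\int_0^1g$, and define

$$\hat r_T(\tau)=\frac1T\sum_{t=0}^{T-1}\rho_{t+\tau},\qquad\mathcal S_T=\sqrt T\,\mathcal C\hat r_T.$$

Under (R) and the local alternative

$$\rho_t=(1+T^{-1/2}h(t))\,\rho_{sc,t},\tag{5}$$

with $h$ bounded and one-periodic, $\mathcal S_T$ converges in law to $\mathcal G+\bar\rho\,\mathcal Ch$ (Lemma A.2). The *oracle test* is $\phi_T^*=1\{\|\mathcal S_T\|>q\}$, where $q$ is the $1-\alpha$ quantile of $\|\mathcal G\|$. It is the mean-curve flatness test of Guo, Jiang, and Liu (2026), with the path and the long-run covariance known.

We call $(\phi_T)$ *oracle-equivalent* if $P(\phi_T\ne\phi_T^*)\to0$ under (5), for every $\rho_{sc}$ satisfying (R) and every $h$, including $h=0$.

Some bound on $\kappa$ is unavoidable.

**Proposition 4.1.** *Let $\phi$ have level $\alpha$ on $\mathcal H_0(\kappa)$. Let $\rho_{sc}\in\mathcal H_0(\kappa)$, and let $k$ be one-periodic with $|\rho_{sc}|\sup|k|\le1$. If $\beta(u)$ is the power of $\phi$ against $\rho_t=k(t+u)\rho_{sc,t}$, then*

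$$\int_0^1\beta(u)\,du\le\alpha e^{T/\kappa}.$$

Let $\kappa\to\infty$ for each $T$. It follows that a test consistent against all shifts of a single curve has size tending to one over $\bigcup_\kappa\mathcal H_0(\kappa)$. With constant $\rho_{sc}$, the null models used in the proof are exponentially mixing Markov processes, so they satisfy CHL's dependence assumption. The mechanism is a spectral peak, as in Preinerstorfer and Pötscher (2016).

### 4.2 Blocks with random phases

Fix integers $B,N\ge2$ and $\ell,\nu\ge1$. We place $B$ blocks of $\ell$ days on the time axis, independently of the data. The first starting time $s_1$ is uniform on $\mathbb T_m=\{0,1/m,\dots,(m-1)/m\}$, and

$$s_{b+1}=s_b+\ell+\lceil m\Gamma_b\rceil/m.\tag{6}$$

Here the $\Gamma_b$ are independent gamma variables with shape $\nu$ and scale $\kappa$. The *phase* of block $b$ is $U_b=s_b\bmod1$.

A *summary* $D_b$ is a function of the $m\ell$ observations in block $b$, listed from the start of the block, that takes values in a fixed set of $N$ elements. It may use independent auxiliary randomness, but it may not use the starting times.

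**Theorem 4.1.** *Suppose the observations are driven by a state with $\kappa(M)\le\kappa$. Then there is a law $\Lambda$ such that, for $D=(D_1,\dots,D_B)$ and $U=(U_1,\dots,U_B)$,*

$$d_{TV}\big(\operatorname{Law}(D,U),\ \Lambda\otimes\operatorname{Unif}(\mathbb T_m^B)\big)\le B\sqrt{N^B2^{-\nu}}.\tag{7}$$

The bound depends on neither the block length nor the number of bins, and it depends on the model only through $\kappa$. Each retained bit is paid for by lengthening the mean gap by $\kappa$ days. The phases can therefore be treated like randomly assigned treatments in an experiment.

### 4.3 Test statistic

The test has one tuning parameter, $B\ge2$. We set

$$m=B,\quad N=(2B^3+1)^B,\quad\nu=\big\lceil B\log_2N+2\log_2(B^2/\alpha)\big\rceil,\quad\ell=\lfloor T/B-2\nu\kappa\rfloor-1.\tag{8}$$

If $\ell<1$, or if the last block ends after $T$, the test does not reject. Otherwise, let $\Pi_m$ replace a function by its averages over the bins, and put

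$$V_b=\Pi_m\mathcal C\Big(\ell^{-1/2}\sum_{t=0}^{\ell-1}\rho_{s_b+t+\cdot}\Big).$$

This step function depends only on the $R_i$ in the block. To obtain $D_b$, we clip each of its $m$ values to $[-B^2,B^2]$. We then round each clipped value $x$ to $\lfloor Bx+\omega\rfloor/B$, with a fresh uniform $\omega\in[0,1)$.

Let $\theta_ug(\tau)=g(\tau-u\bmod1)$, so that $\theta_{U_b}$ aligns block $b$ with the time of day. Define

$$\mathcal N(D,u)=\Big\|B^{-1/2}\sum_{b=1}^B\theta_{u_b}\mathcal CD_b\Big\|,\qquad p=\frac{\#\{u\in\mathbb T_m^B:\mathcal N(D,u)\ge\mathcal N(D,U)\}}{m^B}.\tag{9}$$

The test is $\phi_T=1\{p\le\alpha-\alpha/B\}$. Its feasible version $\hat\phi_T$ uses $\hat R_i$ in place of $R_i$, with the same auxiliary randomness.

**Theorem 4.2.** *Let $\alpha\in(0,1)$, $T\ge1$, and $B\ge2$, and let $n$ be a multiple of $2B$.*

*(a) Under (K), $E\phi_T\le\alpha$. Under (S), $E\hat\phi_T\le\alpha$.*

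*(b) In every model,*

$$P(\hat\phi_T\ne\phi_T)\le2B^3\sqrt T\max_{i\le mT}E|\hat R_i-R_i|.\tag{10}$$

*Hence, in each model satisfying (P) and (K), $\limsup_{n\to\infty}E\hat\phi_T\le\alpha$ for fixed $T$.*

Inequality (10) holds for any estimator of the $R_i$. It also transfers the power statements below to $\hat\phi_T$ along any sequence $(n,T)$ for which its right-hand side vanishes.

We now let the null hypothesis grow with the sample.

**Theorem 4.3.** *Fix $\alpha\in(0,1)$ and a sequence $\kappa_T\ge1/(2\pi)$. There exist oracle-equivalent tests with level $\alpha$ on $\mathcal H_0(\kappa_T)$ for every $T$ if and only if $\kappa_T/T\to0$. More precisely:*

*(a) Suppose $\kappa_T/T\to0$. Take $\kappa=\kappa_T$ and $B\to\infty$ with $B^4=O(T/\kappa_T)$. Then $\phi_T$ is oracle-equivalent. It is also consistent against every fixed alternative (1) in which $\rho_{sc}$ satisfies (R), $\bar\rho\ne0$, and $k_u$ is bounded with $\|\mathcal Ck_u\|>0$.*

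*(b) Suppose $\limsup\kappa_T/T>0$. Then every oracle-equivalent sequence $(\psi_T)$ satisfies*

$$\limsup_{T\to\infty}\ \sup_{\mathcal H_0(\kappa_T)}E\psi_T=1.$$

The bound on $\kappa$ can thus be very loose. With $\kappa_T=T/\log(1+T)$, every model of finite coherence time is covered by Theorem 4.2 from some $T$ onward. Taking $h=0$ in (5) shows that the test also has asymptotic level $\alpha$ in every model satisfying (R), whether or not it satisfies (K).

## 5 Extensions

### 5.1 The minimax detection rate

Theorem 4.3 measures power at a fixed mixing model. To describe the worst case, we need a concentration inequality.

**Theorem 5.1.** *Let $\kappa(M)\le\kappa$.*

*(a) Let $F(x,\tau)$ be measurable and one-periodic in $\tau$, with $|F|\le1$ and $\int_0^1F(x,\tau)\,d\tau=0$ for every $x$. Then, for all real $\lambda$,*

$$E\exp\Big(\lambda\int_0^TF(M_t,t)\,dt\Big)\le\exp\big(|\lambda|+4\kappa T\lambda^2\big).$$

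*(b) Under (K), for all $T\ge1$ and $\alpha\in(0,1)$,*

$$P\big(\|\mathcal C\hat r_T\|\ge\varepsilon_T\big)\le\alpha,\qquad\varepsilon_T=32\sqrt{\kappa\log(3/\alpha)/T}.$$

The average level of $\hat r_T$ need not approach its expectation in this class. Its shape concentrates regardless.

Let $\mathcal H_a(\kappa,\delta)$ consist of the models (1) with $\rho_{sc}\in\mathcal H_0(\kappa)$, $\rho_{sc}\ge1/4$, $0\le k_u\le2$, and $\|\mathcal Ck_u\|\ge\delta$.

**Theorem 5.2.** *Let $\alpha\le1/10$ and $T\ge\kappa\log(1/\alpha)$, and consider testing $\mathcal H_0(\kappa)$ against $\mathcal H_a(\kappa,\delta)$.*

*(a) If $\delta\ge12\varepsilon_T$, the test $1\{\|\mathcal C\hat r_T\|\ge\varepsilon_T\}$ has both error probabilities at most $\alpha$.*

*(b) There is a universal $c>0$ such that no test achieves this if $\delta\le c\sqrt{\kappa\log(1/\alpha)/T}$.*

### 5.2 A time-varying correlation curve

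CHL close by suggesting a correlation counterpart to the test of Andersen, Thyrsgaard, and Todorov (2019), which compares distributions at two times of day. Let $\hat F_\tau$ be the empirical distribution function of $(\rho_{t+\tau})_{0\le t<T}$. For $\tau\ne\tau'$ in $[0,1)$, set

$$\mathcal D_T^2=\inf_{c>0}\ \frac12\int_{-1}^1\big(\hat F_\tau(x)-\hat F_{\tau'}(cx)\big)^2dx.$$

**Corollary 5.1.** *If (1) holds with an unknown $k_u>0$ and $\rho_{sc}\in\mathcal H_0(\kappa)$, then $P(\mathcal D_T\ge\varepsilon_T)\le\alpha$ for every $T$. For fixed $\kappa$, this test is consistent whenever $(\rho_{t+\tau},\rho_{t+\tau'})_{t\in\mathbb N}$ is stationary and ergodic and the population version of $\mathcal D_T$ is positive.*

The results of this section concern the latent path, and the constant 32 has not been optimized.

## 6 Small sample comparisons

The choices in (8) are convenient for the proof, but Theorem 4.1 validates any design and any statistic. For a tolerance $\eta$, take $\nu=\lceil B\log_2N+2\log_2(B/\eta)\rceil$ and add $\eta$ to the randomization $p$-value. Table 1 evaluates this rule for reversible states. Its entries are computed from (7), not simulated.

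**Table 1.** Expected number of days spent in gaps when $\kappa=1/(2\pi)$.

| $m$ | $B$ | $N$ | $\eta$ | $\nu$ | $(B-1)\nu\kappa$ |
|---|---|---|---|---|---|
| 2 | 8 | 2 | $10^{-2}$ | 28 | 31.2 |
| 3 | 10 | $2^{12}$ | $10^{-4}$ | 154 | 220.6 |
| 3 | 10 | $2^{12}$ | $10^{-8}$ | 180 | 257.8 |
| 3 | 16 | $2^{12}$ | $10^{-4}$ | 227 | 541.9 |

*Note.* The rounding in (6) adds less than $1/m$ days to each gap.

The second row keeps four bits for each of three bins. It uses up about 7% of the 3,325 days in CHL's sample, and a far smaller tolerance adds little. A single month is too short for these designs.

## 7 Conclusion

A diurnal pattern in correlation can be tested at a guaranteed level without restricting the memory of the process. A bound on the coherence time suffices, and the guarantee is compatible with oracle behavior exactly when that bound is small relative to the sample span. Theorem 4.1 uses no property of correlation, so it applies equally to volatility, beta, or volume. The phase construction does require the whole cycle to be observed. We have not extended it to states that keep evolving during an unobserved overnight period.

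## Appendix A: Proofs

Below, $C$ denotes a constant that does not depend on $T$.

**Proof of Proposition 2.1.** (a) For a unit vector $g\in\operatorname{Dom}L$, we have $\|(2\pi\mathrm ij-L)g\|\ge|2\pi\mathrm ij-\langle Lg,g\rangle|$. The number $\langle Lg,g\rangle$ lies in the sector $\{z:\operatorname{Re}z\le0,\ |\operatorname{Im}z|\le-K\operatorname{Re}z\}$. The distance from $2\pi\mathrm ij$ to this sector is $2\pi|j|/\sqrt{1+K^2}$. A reversible state has a self-adjoint generator, so $K=0$.

(b) The constants and the mean-zero functions form orthogonal invariant subspaces. On the first, $L=0$. On the second, $\int_0^\infty e^{-2\pi\mathrm ijt}P_t\,dt$ inverts $2\pi\mathrm ij-L$ whenever the integral in the statement is finite. ∎

**Proof of Proposition 3.1.** (a) For a time $s$, let $[s_n,s_n+2/n)$ be the pair of sampling intervals containing it. Let $\zeta_n(s)$ be $n$ times the argument of the corresponding sign in (4). Define $\zeta_n'(s)$ in the same way from the increments $\sigma_{s_n}\Delta W$.

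Apply $4xy=(x+y)^2-(x-y)^2$ to the standardized increments. Given $\mathcal F_{s_n}$, the variable $\zeta_n'(s)$ then has the law of

$$\sqrt{c^X_{s_n}c^Y_{s_n}}\,\big[(1+\rho_{s_n})E_1-(1-\rho_{s_n})E_2\big],$$

where $E_1,E_2$ are independent standard exponentials. Its sign has conditional mean $\rho_{s_n}$, and its conditional density is at most $(4c^X_{s_n}c^Y_{s_n})^{-1/2}$.

By Fubini's theorem, for almost every $s$, almost surely $\sigma$ is continuous at $s$ and $A$ is differentiable at $s$. For such $s$, the two increments of $\sqrt nA$ tend to zero. So does the quadratic variation of $\sqrt n\int(\sigma_u-\sigma_{s_n})\,dW_u$ over the pair. Hence $\zeta_n(s)-\zeta'_n(s)\to0$ in probability, and the density bound shows that the two signs agree with probability tending to one.

By bounded convergence in $s$, we may replace $\zeta_n$ with $\zeta_n'$ in (4). The result is a Riemann sum for $R_i$ plus an average of $n/(2m)$ bounded martingale differences. This proves (a).

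(b) The first claim is the Markov property. For the second, the scale factors cancel from the signs, so $\hat R_i$ is a fixed function of the increments of $Z^\circ$ in bin $i$. ∎

We use the following process twice. A *clock with reset rate $r$* moves at unit speed on $\mathbb R/\mathbb Z$ and is redrawn uniformly at the times of a Poisson process of rate $r$. We always take its stationary version.

**Proof of Proposition 4.1.** Write $\rho_{sc}=f(M)$, and let $\Phi$ be an independent clock with reset rate $1/\kappa$. The functions of $M$ alone form an invariant subspace for the semigroup of $(M,\Phi)$. The orthogonal complement is also invariant, and the semigroup has norm at most $e^{-t/\kappa}$ there. As in Proposition 2.1(b), $\kappa(M,\Phi)\le\kappa$.

Thus $k(\Phi_t)f(M_t)$ belongs to $\mathcal H_0(\kappa)$. With probability $e^{-T/\kappa}$ there is no reset in $[0,T]$, and then $\Phi_t=\Phi_0+t$ with $\Phi_0$ uniform. Hence $\alpha\ge e^{-T/\kappa}\int_0^1\beta(u)\,du$. ∎

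For Theorem 4.1, let $\Gamma$ be one of the gamma variables in (6). Define the operators

$$K_v=E\big[P_{\lceil m\Gamma\rceil/m}\,1\{\lceil m\Gamma\rceil\equiv v\bmod m\}\big],\qquad v=1,\dots,m.$$

**Lemma A.1.** *If $\kappa(M)\le\kappa$, there is a $\mu$-preserving Markov operator $\bar K$ such that, for all $g\in L^2(\mu)$,*

$$\sum_{v=1}^m\|(K_v-\bar K/m)^*g\|\le\sqrt8\,2^{-\nu/2}\|g\|.$$

**Proof.** Let $p_\nu$ be the density of $\Gamma$. For $u\in(0,1]$, set $H_\nu(u)=\sum_{t=0}^\infty p_\nu(u+t)P_{u+t}$. By the Laplace transform formula for powers of the resolvent,

$$\int_0^1e^{-2\pi\mathrm iju}H_\nu(u)\,du=Q_j^\nu,\qquad Q_j=\big(I+\kappa(2\pi\mathrm ij-L)\big)^{-1}.$$

Since $\operatorname{Re}\langle Lg,g\rangle\le0$, condition (2) gives, for $j\ne0$ and $g\in\operatorname{Dom}L$,

$$\|g+\kappa(2\pi\mathrm ij-L)g\|^2\ge\|g\|^2+\kappa^2\|(2\pi\mathrm ij-L)g\|^2\ge2\|g\|^2.$$

Therefore $\|Q_j\|^2\le1/2$. Two applications of Parseval's identity yield

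$$\int_0^1\|(H_\nu(u)-Q_0^\nu)^*g\|^2du=\sum_{j\ne0}\|(Q_j^*)^\nu g\|^2\le2^{1-\nu}\sum_{j\in\mathbb Z}\|Q_j^*g\|^2=2^{1-\nu}\int_0^1\|H_1(u)^*g\|^2du.$$

Now $\|H_1(u)\|\le e^{-u/\kappa}/[\kappa(1-e^{-1/\kappa})]$. The square of this bound integrates to $x\coth x$ at $x=1/(2\kappa)\le\pi$, which is less than 4. The last display is thus at most $8\cdot2^{-\nu}\|g\|^2$.

Take $\bar K=Q_0^\nu\,m\int_0^{1/m}P_s\,ds$, which is a mixture of the operators $P_t$. Then

$$K_v-\bar K/m=\int_{(v-1)/m}^{v/m}(H_\nu(u)-Q_0^\nu)P_{v/m-u}\,du.$$

Take adjoints, use $\|P_s^*\|\le1$, sum over $v$, and apply the Cauchy–Schwarz inequality in $u$. ∎

**Proof of Theorem 4.1.** For a possible value $y$ of the $b$th summary, define

$$A_{b,y}g(x)=E\big[1\{\text{summary}=y\}\,g(M_\ell)\mid M_0=x\big],$$

where the summary is computed from a block starting at time zero. These operators are positive, and $\sum_yA_{b,y}=P_\ell$. Let $v_b$ be the residue of $\lceil m\Gamma_b\rceil$ modulo $m$. By stationarity and the Markov property, the summaries and residues are independent of $s_1$ and have mass function

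$$\big\langle1,\ A_{1,y_1}K_{v_1}A_{2,y_2}\cdots K_{v_{B-1}}A_{B,y_B}1\big\rangle.\tag{A.1}$$

If every $K_{v_b}$ is replaced by $\bar K/m$, we obtain a probability law under which the residues are uniform and independent of the summaries. The map $(s_1,v_1,\dots,v_{B-1})\mapsto U$ is a bijection. It is therefore enough to bound the effect of these replacements, which we make from left to right.

Consider the $b$th replacement. Write $y=(y_1,\dots,y_b)$, and let $z$ collect all indices to the right of $v_b$. Put

$$f_y=(A_{1,y_1}\bar K\cdots\bar KA_{b,y_b})^*1,\qquad g_z=A_{b+1,y_{b+1}}K_{v_{b+1}}\cdots A_{B,y_B}1.$$

These functions are nonnegative, and $\sum_zg_z=1$. Since all the summed operators preserve $\mu$, also $\sum_yf_y=1$. After summing over $v_1,\dots,v_{b-1}$, the $\ell^1$ change in the mass function is

$$\sum_{y,v,z}\big|\langle(K_v-\bar K/m)^*f_y,g_z\rangle\big|\le\sum_{y,v}\|(K_v-\bar K/m)^*f_y\|_{L^1(\mu)}\le\sqrt8\,2^{-\nu/2}\sum_y\|f_y\|,$$

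by Lemma A.1. As $0\le f_y\le1$,

$$\sum_y\|f_y\|\le\sum_y\sqrt{\mu(f_y)}\le N^{b/2}.$$

Summing over $b$ and dividing by two bounds the total variation distance by $(B-1)\sqrt{2N^{B-1}2^{-\nu}}$. This implies (7), because $N\ge2$. ∎

**Proof of Theorem 4.2.** (a) Define the blocks on the whole time axis. Declining to reject when they pass $T$ can only lower the rejection probability. If $U$ is uniform and independent of $D$, then $P(p\le x)\le x$ for every $x\in[0,1]$. By Proposition 3.1(b), Theorem 4.1, and (8), the actual law of $(D,U)$ is within $\alpha/B$ of such a law.

(b) With a common $\omega$, two numbers $x,x'$ are clipped and rounded to different values with probability at most $B|x-x'|$. There are $B^2$ values in total. Given the starting times, each has mean absolute error at most $2\sqrt\ell\max_iE|\hat R_i-R_i|$. A union bound gives (10), and Proposition 3.1(a) gives the last claim. ∎

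**Lemma A.2.** *Under (R) and (5), $\mathcal S_T\to\mathcal G+\bar\rho\,\mathcal Ch$ in law in $L^2[0,1)$. If $h=0$, then $\|\mathcal S_T\|^2$ is uniformly integrable.*

**Proof.** We use two results of Ibragimov (1962). First, variables bounded by one and separated by a time $t$ have covariance at most $4\mathsf a(t)$ in absolute value. Second, a bounded stationary sequence with summable mixing coefficients has asymptotically normal centered and normalized sums, possibly degenerate, with convergent variances.

The first result implies that, for any finite set $I$ of times with integer differences,

$$E\Big(\sum_{s\in I}(\rho_{sc,s}-\bar\rho)\Big)^2\le C\,\#I.\tag{A.2}$$

Let $h=0$. The second result gives convergence of every finite-dimensional projection of $\mathcal S_T$ to that of $\mathcal G$, together with second moments. With $e_t=(I-\Pi_m)\rho_{sc,t+\cdot}$,

$$\sup_TE\|(I-\Pi_m)\mathcal S_T\|^2\le2\sum_{t\ge0}\int_0^1|\operatorname{cov}(e_0(\tau),e_t(\tau))|\,d\tau.$$

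Each term tends to zero as $m\to\infty$, and for $t\ge2$ it is at most $16\mathsf a(t-1)$. The sum therefore tends to zero. This proves convergence in law and $E\|\mathcal S_T\|^2\to E\|\mathcal G\|^2$, which together imply uniform integrability.

A nonzero $h$ adds $\mathcal C(hT^{-1}\sum_t\rho_{sc,t+\cdot})$ to $\mathcal S_T$. By (A.2), this term converges to $\bar\rho\,\mathcal Ch$. ∎

**Proof of Theorem 4.3(a).**

*Step 1: The design.* From (8), $\nu=O(B^2\log B)$, so $B\nu\kappa_T/T=O(\log B/B)\to0$. Hence $B\ell/T\to1$ and $\ell\to\infty$. The blocks can pass $T$ only if $\sum_b\Gamma_b>2B\nu\kappa_T$. By Chebyshev's inequality, this has probability at most $1/(B\nu)$. We condition on starting times for which the blocks fit. All estimates below are uniform in these times.

*Step 2: The observed statistic.* Work under (5), and let $V_b^0$ be $V_b$ computed from $\rho_{sc}$. Then

$$\|V_b-V_b^0\|_\infty\le2\|h\|_\infty\sqrt{\ell/T}=O(B^{-1/2}).$$

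By (A.2), each of the $B^2$ values of $V_1,\dots,V_B$ has a bounded second moment. The probability that any value is clipped is therefore $O(B^{-2})$. When none is clipped, $\|\mathcal CD_b-V_b\|\le1/B$. Thus

$$\mathcal N(D,U)=\Big\|B^{-1/2}\sum_b\theta_{U_b}V_b\Big\|+o_p(1).$$

For each time of day $\tau$, exactly $T-B\ell$ of the times $t+\tau$ lie outside the blocks. Let $\Sigma(\tau)$ be the sum of $\rho$ over these times. Then

$$B^{-1/2}\sum_b\theta_{U_b}V_b=\sqrt{T/(B\ell)}\ \Pi_m\big(\mathcal S_T-T^{-1/2}\mathcal C\Sigma\big).$$

By (A.2), $\|\mathcal C\Sigma\|=O_p(\sqrt{T-B\ell})+O((T-B\ell)/\sqrt T)=o_p(\sqrt T)$. Moreover, $\mathcal S_T$ is tight, and $\Pi_m\to I$ uniformly on compact sets. Hence

$$\mathcal N(D,U)=\|\mathcal S_T\|+o_p(1).\tag{A.3}$$

*Step 3: The randomization distribution.* Let $U_1',\dots,U_B'$ be independent and uniform on $\mathbb T_m$, independently of everything else. A centered step function has mean zero under a uniform rotation from $\mathbb T_m$. So, for any fixed centered step functions $w_b$,

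$$E\Big\|B^{-1/2}\sum_b\theta_{U_b'}w_b\Big\|^2=B^{-1}\sum_b\|w_b\|^2.\tag{A.4}$$

Apply this with $w_b=\mathcal CD_b-V_b^0$. By Step 2, it remains to study $\mathcal S'=B^{-1/2}\sum_b\theta_{U'_b}V_b^0$.

The $V_b^0$ are identically distributed. By Lemma A.2, they converge in law to $\mathcal G$, and their squared norms are uniformly integrable. Write $w[j]$ for the $j$th Fourier coefficient of $w$. Non-adjacent blocks are at least $\ell$ days apart. An average over $b$ of a bounded function of $V^0_b$ therefore has variance $O(1/B+\mathsf a(\ell))$. Truncation now gives

$$B^{-1}\sum_b|V_b^0[j]|^2\overset{p}{\longrightarrow}\lambda_j:=E|\mathcal G[j]|^2.$$

Fix $J$, and let $m>2J$. Given the data, the vectors $(e^{-2\pi\mathrm ijU_b'}V_b^0[j])_{1\le j\le J}$ are independent and centered. Their coordinates $z_j$ satisfy $Ez_jz_{j'}=0$ and $Ez_j\bar z_{j'}=|V_b^0[j]|^21\{j=j'\}$. Uniform integrability gives the Lindeberg condition in probability.

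The conditional law of $(\mathcal S'[j])_{1\le j\le J}$ therefore converges in probability to that of independent circular Gaussians with variances $\lambda_j$. This is the law of $(\mathcal G[j])_{1\le j\le J}$, because (3) is invariant under rotations.

Rotations commute with Fourier projections. Arguing as in (A.4),

$$E\sum_{|j|>J}|\mathcal S'[j]|^2=E\sum_{|j|>J}|V_1^0[j]|^2\longrightarrow\sum_{|j|>J}\lambda_j,$$

and the limit vanishes as $J\to\infty$. Hence the conditional law of $\mathcal N(D,U')$ converges in probability to the law of $\|\mathcal G\|$.

Since $\mathcal G\ne0$, the variable $\|\mathcal G+w\|$ has no atoms for any fixed $w$. The distribution function $\Psi$ of $\|\mathcal G\|$ is also strictly increasing on $[0,\infty)$. Pólya's theorem and (A.3) give $p=1-\Psi(\|\mathcal S_T\|)+o_p(1)$. Together with Lemma A.2 and $\alpha/B\to0$, this proves $P(\phi_T\ne\phi_T^*)\to0$.

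*Step 4: Fixed alternatives.* Put $g_m=\bar\rho\,\Pi_m\mathcal Ck_u$, which converges in $L^2$ to a nonzero function. By (A.2), $\theta_{U_b}V_b=\sqrt\ell\,g_m+e_b$ with $E\|e_b\|^2\le C$. Let $a_T=\min\{\sqrt\ell,B^2\}$, so that $a_T\to\infty$. Clipping is 1-Lipschitz and $g_m$ is centered. Hence

$$\langle\theta_{U_b}\mathcal CD_b,g_m\rangle\ge a_T\int_0^1\min\{1,|g_m|\}\,|g_m|\,d\tau-(\|e_b\|+1/B)\|g_m\|.$$

Summing over $b$ shows that $\mathcal N(D,U)\ge c\sqrt B\,a_T$ with probability tending to one, for some $c>0$. On the other hand, $\|D_b\|\le3a_T$ always. By (A.4) and Markov's inequality, $p=O_p(1/B)$. ∎

**Proof of Theorem 4.3(b).** Pass to a subsequence with $\kappa_T\ge cT$ for some $c>0$. We construct null models that are contiguous to one model satisfying (R), and under which the oracle for that model rejects.

*Step 1: The models.* Fix $a>0$ and take $T\ge a^2$. Let $\Phi$ be a clock with reset rate $r=5/(cT)$. Let $\xi_t\in\{-1,1\}$ be redrawn at the times of an independent Poisson process of rate one, with conditional mean $aT^{-1/2}\cos2\pi\Phi_t$. Running this construction on $\mathbb R$ gives a state $M=(\xi,\Phi)$. Set $\rho_t=1/2+\xi_t/4$, and call the law $\mathbb Q_{T,a}$. For $a=0$, the process $\rho$ is a symmetric two-state chain. Its law does not depend on $T$ and satisfies (R).

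*Step 2: Coherence.* Let $E_t$ be the event that $(0,t]$ contains a reset of $\Phi$ followed by a redraw of $\xi$. This event is independent of $M_0$, and on it $M_t$ does not depend on $M_0$. So $P_tg$ is a constant plus $E[g(M_t)1_{E_t^c}\mid M_0]$. By the Cauchy–Schwarz inequality,

$$\|P_t-\mu\|\le P(E_t^c)^{1/2}\le e^{-rt/4}+e^{-t/4}.$$

Proposition 2.1(b) gives $\kappa(M)\le4cT/5+4$. Thus $\mathbb Q_{T,a}\in\mathcal H_0(\kappa_T)$ for large $T$.

*Step 3: Contiguity.* The clock and the redraw times have the same law for every $a$. Given these, the path on $[0,T]$ is determined by $1+\mathsf n$ independent signs, where $\mathsf n$ is Poisson with mean $T$. The likelihood ratio of $\mathbb Q_{T,a}$ to $\mathbb Q_{T,0}$ therefore has second moment at most

$$E(1+a^2/T)^{1+\mathsf n}\le2e^{a^2}.$$

Let $\phi_T^*$ be the oracle for the model with $a=0$, and let $q$ be its critical value. By oracle equivalence,

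$$\mathbb Q_{T,a}(\psi_T\ne\phi^*_T)^2\le2e^{a^2}\,\mathbb Q_{T,0}(\psi_T\ne\phi_T^*)\to0.\tag{A.5}$$

*Step 4: Rejection.* Put $I_T=T^{-1/2}\int_0^Te^{-2\pi\mathrm it}\xi_t\,dt$, so that $\|\mathcal S_T\|\ge|I_T|/4$. The process

$$\xi_t-\int_0^t\big(aT^{-1/2}\cos2\pi\Phi_s-\xi_s\big)ds$$

is a martingale, and its expected quadratic variation at $T$ is at most $4T$. Integration by parts gives

$$(1+2\pi\mathrm i)I_T=\frac aT\int_0^Te^{-2\pi\mathrm it}\cos2\pi\Phi_t\,dt+e_T,\qquad E|e_T|^2\le16.$$

The number of resets in $[0,T]$ is Poisson with mean $5/c$. Hence the first term on the right is $a\Xi/2+O_p(a/T)$, where $\Xi=T^{-1}\int_0^Te^{2\pi\mathrm i(\Phi_t-t)}dt$.

The law of $\Xi$ depends on neither $T$ nor $a$. Given the reset times, $\Xi$ is a convex combination of independent uniform points on the unit circle, so $P(\Xi=0)=0$. It follows that

$$\lim_{a\to\infty}\liminf_{T\to\infty}\mathbb Q_{T,a}(\|\mathcal S_T\|>q)=1.$$

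With Step 2 and (A.5), this proves (b). The equivalence at the start of the theorem follows from (a), (b), and Theorem 4.2(a). ∎

**Proof of Theorem 5.1.** (a) Let $\Theta$ be uniform on $\mathbb R/\mathbb Z$ and independent of $M$. Let $\tilde L$ be the generator of $(M_t,\Theta+t)$ on $L^2(\mu\otimes d\tau)$. It acts as $L+2\pi\mathrm ij$ on the $j$th Fourier coefficient in $\tau$. Write $\bar g$ for the average of $g$ over $\tau$. By (2) and Parseval's identity,

$$\|g-\bar g\|\le\kappa\|\tilde Lg\|,\qquad g\in\operatorname{Dom}\tilde L.\tag{A.6}$$

Let $\mathcal T_t$ be the Feynman–Kac semigroup generated by $\tilde L+\lambda F$, and put $g_t=\mathcal T_t1$. Then $g_t\in\operatorname{Dom}\tilde L$ and

$$\partial_tg_t=(\tilde L+\lambda F)g_t=\mathcal T_t(\lambda F).$$

Since $\mathcal T_t$ is positive, $|\tilde Lg_t|\le2|\lambda|g_t$ pointwise. This observation is taken from Huang and Li (2024).

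We have $\langle\tilde Lg_t,g_t\rangle\le0$. Also, $F\bar g_t^2$ integrates to zero, because $\bar F=0$. Using (A.6),

$$\tfrac12\partial_t\|g_t\|^2\le\lambda\int F\,(g_t^2-\bar g_t^2)\le|\lambda|\,\|g_t-\bar g_t\|\,\|g_t+\bar g_t\|\le4\kappa\lambda^2\|g_t\|^2.$$

With $S(u)=\int_0^TF(M_t,t+u)\,dt$, Gronwall's inequality gives

$$\int_0^1Ee^{\lambda S(u)}du\le\|g_T\|\le e^{4\kappa T\lambda^2}.$$

For $|u|\le1/2$, stationarity shows that $S(u)$ has the law of $\int_u^{T+u}F(M_t,t)\,dt$, which differs from $S(0)$ by at most one. Thus $Ee^{\lambda S(0)}\le e^{|\lambda|}Ee^{\lambda S(u)}$. Integrating over $u$ proves (a).

(b) Put $F_0(x,u)=P_{1-u}f(x)$ for $u\in[0,1)$, extended periodically, and let $\bar F_0$ be its average over $u$. Define

$$\Delta(\tau)=\sum_{t=0}^{T-1}f(M_{t+\tau})-\int_0^T\bar F_0(M_s)\,ds.$$

The second term does not depend on $\tau$, so $T\|\mathcal C\hat r_T\|\le\|\Delta\|$. For fixed $\tau$, the variables

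$$d_t=f(M_{t+\tau})-\int_{t+\tau-1}^{t+\tau}P_{t+\tau-s}f(M_s)\,ds$$

are martingale differences bounded by two. Furthermore,

$$\Delta(\tau)=\sum_{t=0}^{T-1}d_t+\int_{\tau-1}^{T+\tau-1}\big(F_0(M_s,s-\tau)-\bar F_0(M_s)\big)ds+e,\qquad|e|\le2.$$

Apply the Azuma–Hoeffding bound to the sum, and part (a) with $F=(F_0-\bar F_0)/2$ to the integral. Hölder's inequality then gives

$$Ee^{\lambda\Delta(\tau)}\le e^{4|\lambda|+\lambda^2v^2/2},\qquad v=2\sqrt T+\sqrt{32\kappa T}\le10.7\sqrt{\kappa T}.$$

Hence $P(|\Delta(\tau)|\ge4+x)\le2e^{-x^2/(2v^2)}$ for $x\ge0$. Integrating this tail bound yields

$$E\exp\big((|\Delta(\tau)|-4)_+^2/(4v^2)\big)\le3.\tag{A.7}$$

By Jensen's inequality in $\tau$ and Markov's inequality, $\|\Delta\|\le4+2v\sqrt{\log(3/\alpha)}$ with probability at least $1-\alpha$. Since $4\le10.1\sqrt{\kappa T}$ and $\log(3/\alpha)>1$, this bound is less than $T\varepsilon_T$. ∎

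**Proof of Theorem 5.2.** (a) The level follows from Theorem 5.1(b). Under the alternative, $\hat r_T=k_u\hat r_{sc}$, where $\hat r_{sc}$ is computed from $\rho_{sc}$ and $\int_0^1\hat r_{sc}\ge1/4$. Thus

$$\|\mathcal C\hat r_T\|\ge\delta/4-2\|\mathcal C\hat r_{sc}\|.$$

By Theorem 5.1(b), the right-hand side is at least $\varepsilon_T$ with probability at least $1-\alpha$.

(b) Fix a probability density $\varphi^2$ on $\mathbb C$, with $\varphi\ge0$ smooth, radial, and supported in $\{|z|\le1/4\}$. Let $z_t$ be redrawn from this density at Poisson rate $1/\kappa$. Then $M_t=z_te^{2\pi\mathrm it}$ is a state with $\|P_t-\mu\|=e^{-t/\kappa}$, so $\kappa(M)\le\kappa$. The null model is

$$\rho_{sc,t}=\tfrac13\exp(\operatorname{Re}M_t)\in[1/4,1/2].$$

For the alternative, take $k_{u,t}=\exp(\epsilon\cos2\pi t)$ with $0<\epsilon\le1/2$. Then $k_u\le2$, and its first cosine coefficient shows that $\|\mathcal Ck_u\|\ge\epsilon/\sqrt2$. Multiplying $\rho_{sc}$ by $k_u$ amounts to shifting every draw of $z$ by $\epsilon$.

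The Hellinger affinity for one draw is

$$A=1-\tfrac12\|\varphi-\varphi(\cdot-\epsilon)\|^2\ge1-C_0\epsilon^2,$$

where $C_0$ is universal. The path depends only on the redraw times and on $1+\operatorname{Poisson}(T/\kappa)$ draws. The two path laws therefore have affinity at least $Ae^{-(1-A)T/\kappa}$. By Le Cam's inequality, the error probabilities of any test sum to at least half the square of this number.

Choose $\epsilon^2=c_1\kappa\log(1/\alpha)/T$ with $c_1=\min\{1/(8C_0),1/4\}$. The sum of the errors is then at least $\frac{49}{128}\alpha^{1/4}$, which exceeds $2\alpha$ for $\alpha\le1/10$. This proves (b) with $c=\sqrt{c_1/2}$. ∎

**Proof of Corollary 5.1.** Write $\rho_{sc}=f(M)$ and take $c=k_{u,\tau'}/k_{u,\tau}$. Let $\Delta_x$ be the process $\Delta$ from the proof of Theorem 5.1(b), with $f$ replaced by $2\cdot1\{k_{u,\tau}f\le x\}-1$. Then

$$T\big(\hat F_\tau(x)-\hat F_{\tau'}(cx)\big)=\tfrac12\big(\Delta_x(\tau)-\Delta_x(\tau')\big).$$

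By convexity, this variable also satisfies (A.7). Jensen's inequality over $x\in[-1,1]$ gives the level as before. Under ergodicity, both empirical distribution functions converge uniformly, almost surely. Hence $\mathcal D_T$ converges to its population version, while $\varepsilon_T\to0$. ∎
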